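# Uniform Sample Complexity of Multi-Area Reserve Sizing on Every Transportation Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chance-constrained multi-area reserve sizing is solved from sampled scenarios, with one inequality for each connected set of zones. We ask how many scenarios a given network needs before the whole sampled feasible set can be trusted under every distribution. Counting inequalities bounds the relevant Vapnik–Chervonenkis (VC) dimension by $O(n^2)$ for $n$ zones. For every connected transportation network, we determine this dimension up to absolute constant factors. It is $\Theta(\log\sigma)$, where $\sigma$ counts the orderings of the zones whose initial segments are all connected. It therefore ranges from order $n$ on chains to order $n\log n$ on stars and grids. At a fixed violation level of at most $1/4$ and 99% confidence, $\Theta(\gamma^{-2}\log\sigma)$ scenarios are necessary and sufficient for a small reliability tolerance $\gamma$. Under DC power flow, in contrast, we construct sparse networks, with widely spread susceptances and scenario-dependent capacities, whose dimension is $\Theta(n^2)$.**

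***Index Terms*—Multi-area reserve sizing, chance constraints, sample approximation, VC dimension**

## I. Introduction

System operators who share reserves must cover imbalances with a prescribed probability without overloading the links between their zones. Cho and Papavasiliou [1] solve the sample approximation of this problem exactly. They eliminate the flows and obtain one inequality per connected set of zones, in the tradition of the Gale–Hoffman conditions [2], [3]. They examine the effect of the sample size numerically on the Nordic system. Their description is minimal, but it can be exponentially long. This raises a question: which property of the network determines the amount of data that is needed?

For the exact optimum of a convex problem with discarded scenarios, there are guarantees that involve the network only through the number of variables [4]. We study the stronger requirement that every feasible point of the sampled problem be reliable. This is the relevant requirement when reserves are bought in indivisible bids, when a heuristic is used, or when the feasible set is passed to another market model.

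Existing guarantees of this type count rows or recourse variables. The bound of [5] for random right-hand sides grows at least linearly with the number of rows. VC theory [6], [7] reduces the dependence to $n$ times the logarithm of that number, which is $O(n\log n)$ on a chain and $O(n^2)$ on a star. For the related question of recourse feasibility, [8] obtains the product of the first-stage and second-stage dimensions, and reports experiments suggesting that the second factor may be unnecessary. We know of no earlier matching bounds that account for the topology.

We show that the right quantity is the number of maximal chains of connected sets. These chains are known in combinatorics as successive vertex orderings [9], [10]. The result improves both of the bounds just mentioned, and it is tight up to a constant factor on each connected transportation network.

Several ingredients of the proofs have precedents. Counting tuples of minimizers through Minkowski sums is used in parametric inference [11]. Splitting a parameter space into pieces on which all functions are simple is standard for neural networks [12]. Our use of three spanning trees follows Jaeger [13]. The lower bound was suggested by the extra logarithm in the VC dimension of unions [14], and the DC construction adapts the repeated folding of [15].

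In section II, we define the dimension of a network and characterize it. In section III, we derive upper and lower bounds on the sample size. Section IV treats DC power flow, and section V concludes. The combinatorial proofs are in the appendices.

## II. Problem Formulation

Let $\mathcal G(Z,E)$ be a connected simple graph with $n=|Z|\ge2$ and a reference direction on each link. A scenario $\xi=(\delta,T^+,T^-)$ consists of imbalances $\delta\in\mathbb R^Z$ and capacities $T^{+},T^-\in\mathbb R_+^E$. A vector $r\in\mathbb R_+^Z$ of upward reserves *covers* $\xi$ if there are flows $f$ with

$$\sum_{e=(z,\cdot)}f_e-\sum_{e=(\cdot,z)}f_e\le r_z+\delta_z\quad(z\in Z),\qquad -T^-\le f\le T^+. \tag{1}$$

Downward reserves are symmetric, so we discuss only the upward direction.

We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{z\in S}x_z$, and $\mathbf 1_S$ denotes the indicator vector of $S$. Logarithms have base 2.

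Let $\mathcal W(\mathcal G)$ be the family of nonempty connected sets of zones, and let $I(S)$ be the total capacity directed into $S$. By [1, Corollary 2.2], $r$ covers $\xi$ if and only if

$$g_\xi(r):=\min_{S\in\mathcal W(\mathcal G)}\big(r(S)+\delta(S)+I(S)\big)\ge0. \tag{2}$$

### A. Dimension and Connected Orderings

*Definition 2.1 (Dimension):* Given $M$ scenarios, the *pattern* of $r$ is the subset of them that $r$ covers. Let $\Pi(M)$ be the largest number of patterns that $M$ scenarios can have as $r$ varies. The scenarios are *shattered* if all $2^M$ patterns occur. The VC dimension $d(\mathcal G)$ is the largest size of a shattered set.

*Definition 2.2 (Connected Orderings):* An ordering of $Z$ is *connected* if all its nonempty initial segments belong to $\mathcal W(\mathcal G)$. The number of connected orderings is denoted by $\sigma(\mathcal G)$.

*Example 1 (Connected Orderings):* For the chain $1-2-3$, the connected orderings are $123$, $213$, $231$ and $321$. In general, $2^{n-1}\le\sigma(\mathcal G)\le n!$. The lower bound follows by building the ordering backwards, each time removing one of the at least two leaves of a spanning tree.

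The proofs use a third quantity.

*Definition 2.3 (Branching Index):* For a rooted spanning tree $\tau$ of $\mathcal G$, let $a_\tau(z)$ be the number of descendants of $z$, including $z$ itself. The branching index is

$$\Lambda=\max_\tau\sum_{z\in Z}\log\frac{n}{a_\tau(z)}. \tag{3}$$

All terms in (3) are nonnegative. If $s$ zones have degree different from 2, then $\mathcal G$ has a spanning tree with at least $(s-2)/4+2$ leaves [16, Theorem 1]. Each leaf other than the root contributes $\log n$ to (3), so

$$s\log n\le4\Lambda. \tag{4}$$

### B. Characterization of the Dimension

*Theorem 2.1:* There are absolute constants $c,C>0$ such that every connected transportation network satisfies

$$c\log\sigma(\mathcal G)\le d(\mathcal G)\le C\log\sigma(\mathcal G).$$

The lower bound is attained by scenarios that share one suitably chosen capacity vector with $T^+=T^->0$.

*Proof.* Claim 2.1.1 below shows that $\log\sigma(\mathcal G)$ has the order of $\Lambda+n$. Claim 2.1.3 then gives the lower bound.

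For the upper bound, let $d=d(\mathcal G)$, which is at least $n$ by Claim 2.1.3. Claim 2.1.2 with $M=d$ gives $d\le17\Lambda+2n\log(16d/n)$. Since $2\log(16x)\le x/2+11$ for $x>0$, we obtain $d\le34\Lambda+22n$. Q.E.D.

*Claim 2.1.1:* $(\Lambda+n)/6\le\log\sigma(\mathcal G)\le5(\Lambda+n)$.

*Claim 2.1.2:* For $M\ge n$, $\ \log\Pi(M)\le17\Lambda+2n\log(16M/n)$.

*Claim 2.1.3:* There is a shattered set of at least $\max\{n,(\Lambda+n)/78\}$ scenarios with common capacities $T^+=T^->0$.

The three claims are proved in Appendices A, B and C, respectively.

*Corollary 2.2:* Every connected transportation network has $d(\mathcal G)=O(n\log n)$. This order is attained whenever a fixed positive fraction of the zones have degree different from 2.

*Proof.* Use $\sigma(\mathcal G)\le n!$ for the first statement, and (4) with Claim 2.1.3 for the second. Q.E.D.

*Example 2 (Intermediate Orders):* A chain has $\sigma=2^{n-1}$ and hence $d=\Theta(n)$. Now attach $\ell\ge2$ chains of equal length to a hub. A connected set has at most $\ell$ neighbors, so $\sigma\le n\ell^{n-1}$. Starting at the hub and interleaving the chains gives $\sigma\ge(\ell/e)^{n-1}$. Together with $\sigma\ge2^{n-1}$, this yields $d=\Theta(n\log\ell)$.

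*Example 3 (More Rows, Smaller Dimension):* With about $\sqrt n$ chains, the network of Example 2 has $2^{O(\sqrt n\log n)}$ connected sets and dimension $\Theta(n\log n)$.

Compare this with a single chain to which $k=\lfloor n/\log n\rfloor$ pendant zones are attached, for a total of $n$ zones. This network has at least $2^k$ connected sets. However, a connected ordering is determined by the positions of the pendant zones and a connected ordering of the chain. Hence $\sigma\le n^k2^n\le4^n$, and the dimension is only $\Theta(n)$.

## III. Sample Size

Let $V(r)$ be the probability that $r$ fails to cover a random scenario. Let $V_N(r)$ be the fraction of $N$ independent scenarios that it fails to cover. Define

$$R(\epsilon)=\{r\ge0:V(r)\le\epsilon\},\qquad R_N(\epsilon)=\{r\ge0:V_N(r)\le\epsilon\}.$$

The set $R_N(\epsilon)$ is the set of reserves admitted by the sample approximation in [1]. For a tolerance $\gamma$, we require

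$$R(\epsilon-\gamma)\subseteq R_N(\epsilon)\subseteq R(\epsilon+\gamma). \tag{5}$$

*Theorem 3.1:* There are absolute constants $c,C>0$ such that the following holds for every connected transportation network, with $\sigma=\sigma(\mathcal G)$, and all $0<\gamma\le\epsilon\le1/4$ and $0<\beta<1$.

(i) For every distribution, (5) holds with probability at least $1-\beta$ if

$$N\ge\frac{C\epsilon}{\gamma^2}\Big(\min\Big\{\log\sigma\cdot\log\frac1\epsilon,\ \log\sigma+n\log\frac1\gamma\Big\}+\log\frac1\beta\Big).$$

(ii) If $\gamma\le c\epsilon$, there is a distribution with deterministic capacities such that, for every $N\le c\epsilon\gamma^{-2}\log\sigma$, the second inclusion in (5) fails with probability at least $1/81$.

*Proof.* (i) Write $d=d(\mathcal G)$. By [17], a sample of size $O(\alpha^{-2}\epsilon^{-1}(d\log\frac1\epsilon+\log\frac1\beta))$ ensures, with probability at least $1-\beta$, that

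$$|V(r)-V_N(r)|\le\alpha\big(V(r)+V_N(r)+\epsilon\big)\quad\text{for all }r.$$

Take $\alpha=\gamma/(4\epsilon)$. Whenever one of $V(r),V_N(r)$ is at most $\epsilon$, they then differ by at most $3\alpha\epsilon/(1-\alpha)\le\gamma$. This implies (5), and Theorem 2.1 gives the first term of the minimum.

For the second term, we use the relative deviation inequalities [18, Theorem 5.1]. Each of the events

$$\{\exists r:V-V_N>t\sqrt V\},\qquad\{\exists r:V_N-V>t\sqrt{V_N}\}$$

has probability at most $4\Pi(2N)e^{-Nt^2/4}$. If (5) fails, one of them occurs with $t=\gamma/\sqrt{2\epsilon}$. Put $x=N\gamma^2/(\epsilon n)$. By Claim 2.1.2, the failure probability is at most

$$8\cdot2^{17\Lambda}(32x/\gamma^2)^{2n}e^{-nx/8}.$$

This is at most $\beta$ once $nx$ exceeds a large constant times $\Lambda+n\log\frac1\gamma+\log\frac1\beta$. Claim 2.1.1 completes the argument.

(ii) By Claims 2.1.1 and 2.1.3, there are $2k$ shattered scenarios with common capacities, where $k\ge1$ and $k=\Omega(\log\sigma)$. Arrange them in $k$ pairs and give each scenario probability $(\epsilon+2\gamma)/k$. Put the remaining mass on $\delta=0$, which every $r$ covers.

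Given the sample, choose $r$ that misses exactly one scenario in each pair, namely one that was drawn least often. Then $V(r)=\epsilon+2\gamma$. It remains to show that $Y=NV_N(r)$ is at most $\epsilon N$ with probability at least $1/81$.

Let $\mu=N(\epsilon+2\gamma)/k$. If $k\mu<1/4$, then with probability above $1/2$ none of the $2k$ scenarios is drawn, and $Y=0$. Assume therefore that $k\mu\ge1/4$.

The difference $X$ of the two counts in a pair satisfies $\mathbb EX^2=2\mu$ and $\mathbb EX^4\le2\mu+12\mu^2$. Hölder's inequality gives $\mathbb E|X|\ge2\mu/\sqrt{1+6\mu}$. Hence

$$\mathbb EY\le\epsilon N+2\gamma N-H,\qquad H:=\frac{k\mu}{\sqrt{1+6\mu}}.$$

The assumptions give $\gamma/\epsilon\le c$ and $\mu=O(c\epsilon^2/\gamma^2)$. For small $c$, it follows that

$$2\gamma N/H\le(2\gamma/\epsilon)\sqrt{1+6\mu}\le1/2,$$

and so $\epsilon N\ge\mathbb EY+H/2$.

Redrawing one observation changes $Y$ by at most 1, and only if the old or new observation is among the $2k$ scenarios. The Efron–Stein inequality thus gives $\operatorname{Var}Y\le2k\mu$. Also $H^2/(k\mu)\ge k\mu/(1+6k\mu)\ge1/10$. By Cantelli's inequality,

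$$\Pr\{Y\le\epsilon N\}\ge\frac{H^2}{H^2+8k\mu}\ge\frac1{81}.$$

Q.E.D.

For fixed $\epsilon\le1/4$, $\beta=0.01$ and $\gamma\le c\epsilon$, the distribution-free sample size is therefore $\Theta(\gamma^{-2}\log\sigma)$ on every network. When $\log\sigma=\Omega(n\log\frac1\gamma)$, the two bounds also agree in their dependence on $\epsilon$.

## IV. Comparison with DC Power Flow

The DC approximation is proposed in [1] as an extension of the model. It adds to (1) the equations $f_e=\kappa_e(\theta_u-\theta_v)$ for $e=(u,v)$, where the angles $\theta$ are free and the susceptances $\kappa_e>0$ are fixed. Let $d_{DC}$ be the resulting dimension. The next theorem shows that Corollary 2.2 does not carry over.

*Theorem 4.1:* Every connected DC network has $d_{DC}=O(n|E|)$. For every $k\ge1$, there is a DC network with $4k+4$ zones and $8k+3$ links for which $d_{DC}\ge k^2$. The construction uses exponentially spread susceptances and scenario-dependent capacities.

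*Proof.* Coverage is the solvability in $\theta$ of $n+2|E|$ inequalities with a fixed matrix. The extreme rays of the associated Farkas cone have distinct supports. Each scenario is therefore described by at most $2^{n+2|E|}$ affine inequalities in $r$. For $M\ge n$, there are consequently at most $(eM2^{n+2|E|}/n)^n$ patterns, which proves the upper bound.

For the lower bound, we first store $k$ bits in two numbers. We then build a network that can read any bit from any of $k$ such pairs.

*1) Storing bits:* Given $P_0,Q_0$ and perturbations $\eta_t$, define for $t\in[k]$

$$P_t=\min\{P_{t-1}+\eta_t,\ Q_{t-1}-\eta_t\}+4^{-t},\qquad Q_t=\frac{P_{t-1}+Q_{t-1}}2, \tag{6}$$

and let $Q_{k+1}=(P_k+Q_k)/2$.

Suppose first that all $\eta_t=0$. Then $u_t=4^t(P_t-Q_t)$ obeys $u_t=1-2|u_{t-1}|$. Given signs $s_1,\dots,s_k$, set $u_k=0$ and $u_{t-1}=s_t(1-u_t)/2$. This gives $0<|u_{t-1}|<1$, with $u_{t-1}$ of sign $s_t$. Choose $P_0-Q_0=u_0$, and shift both numbers so that $Q_{k+1}=2$. Since $|P_t-Q_t|\le4^{-t}$, all the values lie in $[1/3,11/3]$.

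Fix $0<\eta\le4^{-k}$ such that $2\eta<|P_t-Q_t|$ for all $t<k$ and all sign sequences. Now set $\eta_i=\eta$ for a single index $i$. This changes $P_i$ by $-s_i\eta$. By monotonicity, all later values move weakly in the same direction. Following the averages in (6), we obtain

$$-s_i(Q_{k+1}-2)\ge\eta2^{-k}. \tag{7}$$

No value moves by more than $\eta$, so all values remain in $[0,4]$.

*2) The network:* The zones are a reference zone $o$, inputs $x_j,y_j$ for $j\in[k]$, and $A_0,\dots,A_k,B_0,\dots,B_{k+1}$. Choose $\nu>0$ with $10(k+2)\nu<\eta2^{-k}$. The links are as follows.

- Each input is linked to $o$ with susceptance 1.
- For $t\in[k+1]$, zone $B_t$ is linked to $A_{t-1}$ and $B_{t-1}$ with susceptance $\nu^t$.
- Links of susceptance $\nu^{k+2}$ join $A_0$ to every $x_j$, $B_0$ to every $y_j$, $B_{k+1}$ to $o$, and $A_t$ to both $A_{t-1}$ and $B_{t-1}$ for $t\in[k]$.

Normalize $\theta_o=2$. Choosing capacities amounts to choosing nonnegative upper bounds on the angle differences across links. Scenario $(j,i)\in[k]^2$ has $\eta_i=\eta$ and all other $\eta_t=0$, and it imposes

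$$\theta_{A_0}\le\theta_{x_j},\qquad\theta_{B_0}\le\theta_{y_j},\qquad\theta_o\le\theta_{B_{k+1}},$$

$$\theta_{A_t}-\theta_{A_{t-1}}\le4^{-t}+\eta_t,\qquad\theta_{A_t}-\theta_{B_{t-1}}\le4^{-t}-\eta_t\qquad(t\in[k]).$$

All other angle bounds equal 10. The imbalance is $-2$ at $x_j$ and $y_j$, and zero at $B_1,\dots,B_{k+1}$. At the other zones it is $10|E|$, which makes their balance constraints redundant.

*3) Reading bits:* Let each pair $(r_{x_j},r_{y_j})$ be the pair $(P_0,Q_0)$ of an arbitrary sign sequence, and let all other reserves be zero. In scenario $(j,i)$, the remaining balance constraints read

$$\theta_{x_j}\le P_0,\qquad\theta_{y_j}\le Q_0,\qquad\theta_{B_t}\le\tfrac12(\theta_{A_{t-1}}+\theta_{B_{t-1}}),$$

each up to an error of absolute value at most $10\nu$ caused by the weaker links.

If the scenario is covered, induction gives $\theta_{A_t}\le P_t+10(t+1)\nu$ and $\theta_{B_t}\le Q_t+10(t+1)\nu$. Hence $Q_{k+1}\ge2-10(k+2)\nu$.

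Conversely, suppose that $Q_{k+1}\ge2+10(k+2)\nu$. Set

$$\theta_{A_t}=P_t-10(t+1)\nu,\qquad\theta_{B_t}=Q_t-10(t+1)\nu,\qquad\theta_{x_j}=\theta_{A_0},\qquad\theta_{y_j}=\theta_{B_0},$$

and set the other angles to 2. All constraints then hold.

By (7), scenario $(j,i)$ is thus covered exactly when the $i$-th sign of pair $j$ is negative. The $k^2$ scenarios are shattered. Q.E.D.

## V. Conclusion

On a transportation network, the amount of data needed to trust the whole sampled feasible set under every distribution is governed by the logarithm of the number of connected orderings. The exponential length of the projection in [1] costs at most a logarithmic factor over the number of zones. Under DC power flow, the dimension can be quadratic even on sparse networks.

These results describe growth with the size of the network. The constants are not optimized, and we claim no numerical improvement for a system of ten zones. The upper bounds hold for all capacities, whereas the lower bounds choose them. The dimension for prescribed capacities remains to be determined, as does the DC dimension when the susceptances are of comparable size.

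## Appendix A: Proof of Claim 2.1.1

*Proof.* For a rooted tree $\tau$, the number of orderings that place each parent before its children is $n!/\prod_za_\tau(z)$ [19]. All these orderings are connected. Since $n!\ge(n/e)^n$, we obtain $\log\sigma(\mathcal G)\ge\Lambda-n\log e$. Together with $n\le2(n-1)\le2\log\sigma(\mathcal G)$, this proves the first inequality.

Conversely, every connected ordering arises from some rooted spanning tree, because each zone after the first can take an earlier neighbor as its parent. Each tree accounts for at most $2^\Lambda$ orderings. There are at most $n\prod_z\deg z\le n2^nn^s$ rooted spanning trees. By (4), $\log\sigma(\mathcal G)\le5\Lambda+2n$. Q.E.D.

## Appendix B: Proof of Claim 2.1.2

Let $\Sigma_M=\{\mathbf 1_{S_1}+\dots+\mathbf 1_{S_M}:S_i\in\mathcal W(\mathcal G)\}$. The first lemma shows that it suffices to count these sums, which are far fewer than the tuples $(S_1,\dots,S_M)$.

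*Lemma B.1:* For $M\ge n$, $\ \Pi(M)\le|\Sigma_M|(eM/n)^n$.

*Proof.* Fix $M$ scenarios and write (2) as $g_i(r)=\min_S(r(S)+h_i(S))$. For each $r$, select minimizers $S_i(r)$, and put

$$x(r)=\sum_i\mathbf 1_{S_i(r)},\qquad h(r)=\sum_ih_i(S_i(r)).$$

Suppose that $x(r)=x(r')=x$. Optimality at $r$ gives $x\cdot r+h(r)\le x\cdot r+h(r')$. By symmetry, $h(r)=h(r')$. Therefore

$$\sum_i\big(r'(S_i(r))+h_i(S_i(r))\big)=x\cdot r'+h(r')=\sum_ig_i(r').$$

Each term on the left is at least the corresponding term on the right, so $S_i(r)$ is also a minimizer at $r'$.

On each of the at most $|\Sigma_M|$ sets $\{r:x(r)=x\}$, the functions $g_i$ thus coincide with fixed affine functions. Finally, $M$ affine inequalities in $\mathbb R^n$ have at most $\sum_{i\le n}\binom Mi\le(eM/n)^n$ patterns. Q.E.D.

To count $\Sigma_M$, we need the structure of cuts with two links. Fix a root $\rho\in Z$. Two links that are not bridges are *in series* if they lie on the same cycles. For distinct links, this is equivalent to saying that deleting one makes the other a bridge.

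Let $\Gamma$ be a series class with at least two links. Deleting one of its links makes the others bridges, and some cycle passes through all of them. Hence $\mathcal G-\Gamma$ has $|\Gamma|$ components, called *beads*, which $\Gamma$ joins in a ring.

Let $D_\Gamma$ be the union of the beads that do not contain $\rho$. Choose a largest of these beads, and call it *heavy* if it has more than one zone. Let $L_\Gamma$ be $D_\Gamma$ with the heavy bead, if there is one, removed.

*Lemma B.2:* $\sum_\Gamma|L_\Gamma|^2\le2n^2$.

*Proof.* Let $\Gamma\ne\Gamma'$. A link of $\Gamma'$ lies on a cycle that avoids $\Gamma$, since otherwise it would be in series with the links of $\Gamma$. This cycle contains all of $\Gamma'$, so $\Gamma'$ lies inside one bead $B$ of $\Gamma$. The other beads of $\Gamma$, together with the links of $\Gamma$, form a connected subgraph that avoids $\Gamma'$. They therefore lie inside one bead $B'$ of $\Gamma'$. Thus $Z=B\cup B'$, and both beads have more than one zone.

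Suppose that $z\in L_\Gamma\cap L_{\Gamma'}$, and assume by symmetry that $z\in B$. Then $B$ is neither the root bead nor heavy. Since $|B|>1$, a heavy bead exists and is at least as large as $B$. Moreover $\rho\in B'$, so $D_{\Gamma'}=Z\setminus B'\subseteq B$. It follows that $|D_{\Gamma'}|\le|D_\Gamma|/2$.

For fixed $z$, the numbers $|D_\Gamma|$ with $z\in L_\Gamma$ therefore differ pairwise by a factor of at least 2, and their sum is at most $2n$. Hence

$$\sum_\Gamma|L_\Gamma|^2\le\sum_z\sum_{\Gamma:z\in L_\Gamma}|D_\Gamma|\le2n^2.$$

Q.E.D.

Fix a spanning tree $\tau_0$ rooted at $\rho$. For $z\ne\rho$, let $z'$ be its parent and $e_z$ the link between them. Let $U$ be the set of zones of degree 2 other than $\rho$. If $z\in U$ and $e_z$ is not a bridge, both links at $z$ belong to one class $\Gamma(z)$, and $\{z\}$ is a bead contained in $L_{\Gamma(z)}$. Define

$$y_z(x)=\begin{cases}x_z,&z\notin U,\\ x_z-x_{z'},&z\in U,\end{cases}\qquad
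\omega_z=\begin{cases}1,&z\notin U,\\ a_{\tau_0}(z),&z\in U,\ e_z\text{ a bridge},\\ |L_{\Gamma(z)}|^2/n,&\text{otherwise}.\end{cases}$$

The linear map $x\mapsto y(x)$ is injective and preserves integrality. Also $0<\omega_z\le n$.

*Lemma B.3:* For $S\in\mathcal W(\mathcal G)$, $\ \sum_z\omega_z|y_z(\mathbf 1_S)|\le7n$.

*Proof.* The zones outside $U$ contribute at most $n$. A zone $z\in U$ contributes only if $e_z$ has exactly one end in $S$.

Consider first the bridges. If $z\in S$ and $z'\notin S$, then $S$ lies in the subtree of $z$. This can happen for only one $z$. If $z'\in S$ and $z\notin S$, then $S$ misses the subtree of $z$. Subtrees of this second kind are pairwise disjoint, because the parent of each lies in $S$. The bridges thus contribute at most $2n$.

Now fix a class $\Gamma$. The beads met by $S$, together with the links of $\Gamma$ inside $S$, form a connected subgraph of the ring. At most two other links of the ring touch this subgraph. The class therefore contributes at most $2|L_\Gamma|^2/n$. By Lemma B.2, all classes together contribute at most $4n$. Q.E.D.

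*Lemma B.4:* $\sum_z\log(n/\omega_z)\le17\Lambda+n$.

*Proof.* By (4), the zones outside $U$ contribute at most $(s+1)\log n\le4\Lambda+n$. By (3), the zones of $U$ with a bridge contribute at most $\Lambda$.

Let $U_\Gamma$ be the set of remaining zones with $\Gamma(z)=\Gamma$, and consider only classes with $U_\Gamma\ne\emptyset$. The beads in $L_\Gamma$ form at most two arcs of the ring, each starting next to the root bead. Choose an arc containing at least half of $U_\Gamma$, and let $e_\Gamma$ be the link leaving its other end. In $\mathcal G-e_\Gamma$, this arc is attached to the rest of the network by a single link. Hence, if a spanning tree $\tau$ rooted at $\rho$ omits $e_\Gamma$, then $a_\tau(z)\le|L_\Gamma|$ for every $z$ in the arc.

We claim that there are three spanning trees such that each $e_\Gamma$ is omitted by at least one of them. Contract all links other than the $e_\Gamma$. None of the remaining links is a bridge, and no two are in series, so the contracted multigraph is 3-edge-connected or has a single vertex. In the latter case the claim is immediate.

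In the former case, doubling every link gives a 6-edge-connected multigraph. By the theorem of Nash-Williams and Tutte [20], it has three edge-disjoint spanning trees. Each $e_\Gamma$ is used by at most two of them. Adding spanning trees of the contracted components proves the claim.

Summing (3) over the three trees gives

$$\sum_\Gamma\frac{|U_\Gamma|}2\log\frac n{|L_\Gamma|}\le3\Lambda.$$

Since $\log(n/\omega_z)=2\log(n/|L_\Gamma|)$ on $U_\Gamma$, these zones contribute at most $12\Lambda$. Q.E.D.

*Proof of Claim 2.1.2.* By Lemma B.3, every $x\in\Sigma_M$ satisfies $\sum_z\omega_z|y_z(x)|\le7nM$. The open unit cubes centered at the points $y(x)$ are disjoint. Since $\omega_z\le n\le M$, they lie in $\{y:\sum_z\omega_z|y_z|\le8nM\}$. Comparing volumes and using Lemma B.4,

$$|\Sigma_M|\le\frac{(16nM)^n}{n!\prod_z\omega_z}\le\Big(\frac{16eM}n\Big)^n\prod_z\frac n{\omega_z}\le2^{17\Lambda}\Big(\frac{32eM}n\Big)^n.$$

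The claim follows from Lemma B.1 and $32e^2\le16^2$. Q.E.D.

## Appendix C: Proof of Claim 2.1.3

We may allow zero capacities in the construction. Raising them to a sufficiently small positive number preserves any finite family of patterns, since uncovered scenarios violate (2) strictly.

Let $\tau$ be a tree attaining (3), with root $\rho$. Give its links capacity $K=n^2$ in both directions, and give the other links capacity zero. Call a bijection $\pi:Z\to[n]$ *admissible* if parents receive smaller values than their children. We use $\pi$ itself as a reserve vector, and write $S_j=\{z:\pi(z)\le j\}$.

*Lemma C.1:* For every $j\in[n]$ and $w\in\mathbb R^Z$, there is a scenario $\xi(j,w)$ with these capacities that is covered by an admissible $\pi$ if and only if $w(S_j)\ge0$.

*Proof.* Scale $w$ so that $\|w\|_1\le1/4$. Let $\delta^0_z$ be the net outflow at $z$ when $K$ units flow from each parent to each child. Then

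$$\delta^0(S)+I(S)=2K\cdot|\{z\in S\setminus\{\rho\}:\text{the parent of }z\text{ is not in }S\}|.$$

Define the scenario by

$$\delta=\delta^0-\big(j+\tfrac12\big)\mathbf 1_Z+\tfrac{j^2}2\mathbf 1_{\{\rho\}}+w.$$

The sum $\sum_{z\in S}(\pi(z)-j-\frac12)$ equals $-j^2/2$ for $S=S_j$, and it is larger by at least $1/2$ for every other $S$. We evaluate $\pi(S)+\delta(S)+I(S)$ for nonempty $S$ in three cases.

- If $S$ is not closed under taking parents, the value is at least $2K-j^2/2-1/4>0$.
- If $S\ne S_j$ is closed under taking parents, then $\rho\in S$ and the value is at least $1/2-1/4>0$.
- The set $S_j$ is connected and closed under taking parents, and its value is $w(S_j)$.

The lemma follows from (2). Q.E.D.

For $k\ge0$, define the layer

$$Z_k=\{z:n/2^{k+1}<a_\tau(z)\le n/2^k\},\qquad m_k=|Z_k|.$$

We consider only nonempty layers. A zone has at most one child in its own layer. Thus $Z_k$ is a disjoint union of descending paths, each with at most $n/2^k$ zones. The parent of a zone lies on the same path or in a layer of smaller index.

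We order the layers by increasing $k$. Inside each layer, any order that respects its paths then gives an admissible $\pi$.

*Lemma C.2:* Suppose that $\ell_k:=k-\log(n/m_k)\ge12$. Then there are at least $m_k(\ell_k-4)/24$ scenarios whose coverage depends only on the order inside $Z_k$, and which are shattered as this order varies.

*Proof.* Put $\lambda=\lceil n/2^k\rceil\le2n/2^k$, and let $2^b$ be the largest power of two not exceeding $m_k/(3\lambda)$. Then

$$b>\log\frac{m_k}{6\lambda}\ge\ell_k-4,$$

so $b\ge9$. Also $t:=\lambda2^b>m_k/6$.

Form a list by concatenating whole paths of the layer, each from top to bottom, until it has at least $2\lambda$ zones. This consumes at most $3\lambda$ zones, so we can form $2^b$ disjoint lists. Keep the first $2\lambda$ zones of each list, and split them into $\lambda$ consecutive pairs. Label the lists by the elements of $\{0,1\}^b$.

Consider any word of $t$ labels in which every label occurs $\lambda$ times. It defines an order of $Z_k$ as follows. At step $i$, append the next pair from the list named by the $i$-th letter. After step $t$, append the unused zones in a fixed order from top to bottom. This order respects the paths. The number of such words is

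$$\frac{t!}{(\lambda!)^{2^b}}\ge\frac{(t/e)^t}{\lambda^t}=2^{bt}e^{-t}. \tag{C.1}$$

For $q\in[b]$, define $w^q$ as follows. In every list whose label has $q$-th bit 0, put $-1$ on the first zone and $+1$ on the second zone of each pair. Put zero everywhere else.

Let $j_i=\sum_{k'<k}m_{k'}+2i-1$ for $i\in[t]$. The set $S_{j_i}$ splits exactly one pair, namely the one appended at step $i$. All other pairs contribute zero to $w^q(S_{j_i})$. By Lemma C.1, $\xi(j_i,w^q)$ is covered exactly when the $q$-th bit of the $i$-th letter is 1. Distinct words thus give distinct patterns on these $bt$ scenarios.

Suppose that no more than $bt/4$ of them could be shattered. By the Sauer–Shelah lemma [21] and Hoeffding's inequality, the number of patterns would be at most

$$\sum_{i\le bt/4}\binom{bt}i\le2^{bt}e^{-bt/8}.$$

Since $b\ge9$, this contradicts (C.1). A set of more than $bt/4\ge m_k(\ell_k-4)/24$ scenarios is therefore shattered. Q.E.D.

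*Proof of Claim 2.1.3.* The orders inside different layers can be chosen independently, so the union of the sets from Lemma C.2 is shattered. Layers with $\ell_k<12$ contribute negative terms to the following sum, so the size $d_1$ of the union satisfies

$$24d_1\ge\sum_km_k\Big(k-\log\frac n{m_k}-12\Big).$$

Since $\sum_{k\ge0}2^{-k/2-2}\le1$, Gibbs' inequality gives

$$\sum_km_k\log\frac n{m_k}\le\sum_km_k\Big(\frac k2+2\Big).$$

The definition of the layers gives $\Lambda\le\sum_k(k+1)m_k$. Combining these inequalities yields $48d_1\ge\Lambda-29n$.

There is also a shattered set of size $n$. With all capacities zero, the scenario $\delta=-\mathbf 1_{\{z\}}$ is covered exactly when $r_z\ge1$. The larger of the two shattered sets has size at least $n$, and at least $(48d_1+30n)/78\ge(\Lambda+n)/78$. Q.E.D.
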